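\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}

\title{A Short Proof of the Dimensionality Reduction for Linear Networks\\ under Anisotropic Covariance Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance of the training inputs shapes the path along which a neural network learns. For a two-layer linear network with spiked input covariance and initialization scale $s$, Watanabe, Karakida and Teramae proved that this path stays within $O(s)$ of a two-variable system at all times. We give a short, self-contained proof of their theorem. The reduced system is itself a trajectory of the network, so it suffices to compare two trajectories with the same growing mode. One variation-of-constants estimate does this near the origin, and one energy identity does it for the rest of training. The comparison has explicit constants and allows any positive semidefinite covariance. We also derive their formula for the generalization error by an elementary Gaussian calculation.
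\end{abstract}

\section{Introduction}

What a neural network learns, and in which order, depends on the statistics of its data. Linear networks are a standard setting in which to study this dependence, since their training dynamics are nonlinear but still open to analysis \citep{saxe2014,arora2018,advani2020}.

For whitened inputs and suitable initial weights, these dynamics can be solved exactly. For anisotropic inputs, one looks instead for a small system that approximates them. \citet{watanabe2026} found such a system for the spiked covariance model. Their central result, Theorem~3.3, says that a network initialized at scale $s$ follows a pair of scalar differential equations with error $O(s)$, uniformly in time. Their description of the two phases of learning rests on this reduction.

The theorem presents two difficulties. Leaving the origin takes a time of order $\log(1/s)$, during which a generic error is amplified by a factor of order $1/s$. After that, the error must be controlled for an infinite time, although the minimizers of the loss are not isolated. The original proof, which is the only one we know, first bounds the components orthogonal to the growth direction. It then treats the projected trajectory as a perturbation of the reduced system, on three separate time intervals. This requires lower bounds on growth rates, control of signs, a phase-plane and stability analysis of the reduced system, and a perturbation theorem for exponentially stable equilibria.

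In this paper, we lift the reduced trajectory to the full parameter space and never project the network. We then have two exact solutions of one equation, with no perturbation term between them. Convexity of the loss in the predictor shows that two such solutions separate at a rate no larger than their average residual. Since the residuals are integrable once the weights have left the origin, none of the ingredients just listed is needed.

The paper makes three contributions.
\begin{itemize}
\item We show that two small initializations with the same nondegenerate growing mode produce trajectories that remain close forever, for an arbitrary input covariance (Section~\ref{sec:stability}).
\item We deduce the reduction theorem of \citet{watanabe2026}, with the same initial conditions, error order and time range (Section~\ref{sec:reduction}). The proof uses only basic facts about ordinary differential equations: local existence and uniqueness, variation of constants, and Gronwall's inequality.
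\item As a separate application, we recover their Theorem~4.1 on the generalization error without asymptotic random matrix theory (Section~\ref{sec:generalization}).
\end{itemize}

\subsection{Related Work}

Conservation laws for linear networks, and the balanced trajectories they single out, are well known \citep{saxe2014,arora2018,du2018}. \citet{advani2020} wrote down rank-one reduced equations for small initialization, and \citet{atanasov2022} studied the early alignment with the input-output correlation. Exponential convergence of the loss is proved under various conditions by \citet{min2021} and \citet{zhang2026}.

The closest work is \citet{watanabe2026}, and we keep several of its ideas. These are the matching of growing modes, the invariant rank-one family, variation of constants near the origin, and the passage from an initial drop in the loss to an integrable residual. They use that integrability to control the orthogonal components. We show that it controls the entire error. None of their lemmas is assumed here.

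Escape from the origin has also been studied in more general models. \citet{li2021} and \citet{kumar2025} prove convergence to a limiting trajectory on bounded time windows around the escape, with an error bounded by a fractional power of the initialization scale. Exponential upper bounds on the weights, such as \eqref{eq:growth} below, are a standard tool in this literature \citep{kumar2024}.

Bounding the separation of solutions by a one-sided Lipschitz constant is classical \citep[Section~I.10]{hairer1993}. \citet{elkabetz2021} applied this method to compare gradient descent with gradient flow in linear networks. They split the Hessian into a nonnegative part and a part proportional to the residual. Our Lemma~\ref{lem:separation} is a two-point form of that splitting, which needs no information about the segment joining the two trajectories.

Finally, the minimum-norm bias of small initialization is known \citep{min2021}. The risk of minimum-norm interpolation has been computed for general covariances by \citet{hastie2022} and for spiked models by \citet{li2025}. Our calculation is in the style of the direct Gaussian arguments of \citet{belkin2020}.

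\section{Preliminaries}

\subsection{Generative model}

Inputs are drawn from $\mathcal N(0,\Sigma)$ on $\R^d$ and labeled by $y=\beta^\top x$. In the spiked model \citep{johnstone2001},
\begin{equation}\label{eq:spike}
\Sigma=\sigma^2(I+\rho\mu\mu^\top),\qquad \|\mu\|=\|\beta\|=1,\qquad A=\mu^\top\beta\ge0,
\end{equation}
with $\sigma>0$ and $\rho\ge0$. Until Section~\ref{sec:reduction}, we only assume that $\Sigma$ is positive semidefinite and $\Sigma\beta\ne0$. The input-output correlation, its norm and its direction are
\[
b=\Sigma\beta,\qquad k=\|b\|,\qquad v_1=b/k.
\]
We write $\Lambda$ and $\lambda$ for the largest and smallest nonzero eigenvalues of $\Sigma$.

\subsection{Two-layer linear network}

The network computes $a^\top Wx$, where $a\in\R^m$ and $W\in\R^{m\times d}$. We collect the weights in $z=(a,W)$, with Euclidean norm $\|z\|^2=\|a\|^2+\|W\|_F^2$. The predictor, residual and loss are
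\[
\theta=W^\top a,\qquad g=\Sigma(\beta-\theta),\qquad \Loss=(\beta-\theta)^\top\Sigma(\beta-\theta).
\]
Diagonalizing $\Sigma$ shows that $\lambda\Loss\le\|g\|^2\le\Lambda\Loss$. In particular, the loss at the origin, $\Loss_0=\beta^\top\Sigma\beta$, is at most $k^2/\lambda$. Training follows the gradient flow
\begin{equation}\label{eq:flow}
\dot a=Wg,\qquad \dot W=ag^\top .
\end{equation}
We measure time in units of the time constant $\tau$ of \citet{watanabe2026}, which does not affect bounds that are uniform in time. A tilde marks quantities belonging to a second point or trajectory $\tilde z$.

\section{Learning Dynamics under Anisotropic Covariance}

\subsection{Basic Observations}\label{sec:basic}

For $h\in\R^d$, define the linear operator $B_h(a,W)=(Wh,ah^\top)$, so that \eqref{eq:flow} reads $\dot z=B_gz$. This operator is self-adjoint and linear in $h$. It satisfies $\|B_h\|\le\|h\|$ and $\langle z,B_hz\rangle=2h^\top\theta$. Therefore
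\begin{equation}\label{eq:polar}
\langle z-\tilde z,B_h(z+\tilde z)\rangle=2h^\top(\theta-\tilde\theta).
\end{equation}
Maximizing over unit vectors $h$ gives
\begin{equation}\label{eq:theta}
\|\theta\|\le\tfrac12\|z\|^2,\qquad
\|\theta-\tilde\theta\|\le\max\{\|z\|,\|\tilde z\|\}\,\|z-\tilde z\|.
\end{equation}
Along the flow we have $\dot\theta=\|a\|^2g+W^\top Wg$, and
\begin{align}
\frac{d}{dt}\|a\|^2=\frac{d}{dt}\|W\|_F^2&=2g^\top\theta\le2b^\top\theta\le k\|z\|^2,\label{eq:balance}\\
\dot\Loss&=-2\|a\|^2\|g\|^2-2\|Wg\|^2\le-2\lambda\|a\|^2\Loss.\label{eq:loss}
\end{align}
By \eqref{eq:balance}, the difference $\|a\|^2-\|W\|_F^2$ is conserved, and every solution exists for all $t\ge0$ with
\begin{equation}\label{eq:growth}
\|z(t)\|\le\|z(0)\|e^{kt}.
\end{equation}

\subsection{Theoretical Analysis}

\subsubsection{Stability of Trajectories with a Common Growing Mode}\label{sec:stability}

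The linearization of the flow at the origin is $B_b$. It acts as $\pm k$ on the pairs $(x,\pm xv_1^\top)$, and as $0$ on the pairs $(0,W)$ with $Wv_1=0$. These three subspaces form an orthogonal decomposition of the parameter space. The projection of $z(0)$ onto the growing subspace is
\begin{equation}\label{eq:mode}
p=(r_1,r_1v_1^\top),\qquad r_1=\tfrac12\bigl(a(0)+W(0)v_1\bigr).
\end{equation}
Fix $c\in(0,1]$, and let
\begin{equation}\label{eq:constants}
\varepsilon=c\sqrt{\frac{k}{6\Lambda}},\qquad
0<\delta\le\frac{c^2\varepsilon}{4},\qquad
T=\frac1k\log\frac{\varepsilon}{\delta}.
\end{equation}
We call a solution of \eqref{eq:flow} \emph{admissible} if $\|z(0)\|\le\delta$ and $\|r_1\|\ge c\delta$. By \eqref{eq:growth}, such a solution has norm at most $\varepsilon$ on $[0,T]$. The analysis is split at the single time $T$.

\paragraph{Before the Escape.}
Up to time $T$, the linear part of the flow dominates, and it amplifies only $p$.

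\begin{lemma}\label{lem:early}
Every admissible solution satisfies
\begin{equation}\label{eq:linear}
\|z(t)-e^{kt}p\|\le\delta+\frac{\Lambda}{k}(\delta e^{kt})^3\qquad(t\ge0).
\end{equation}
Two admissible solutions with the same $r_1$ satisfy $\|z(t)-\tilde z(t)\|\le3\delta$ for $0\le t\le T$.
\end{lemma}

Appendix~\ref{app:early} contains the proof.

\paragraph{After the Escape.}
By \eqref{eq:linear}, the loss at time $T$ lies below $\Loss_0$ by an amount independent of $\delta$. The weights therefore cannot return to the origin, and the residual decays exponentially.

\begin{lemma}\label{lem:residual}
Every admissible solution satisfies $\Loss(t)\to0$ and
\[
\int_T^\infty\|g(t)\|\,dt\le M:=\frac{24}{c^4}\Bigl(\frac{\Lambda}{\lambda}\Bigr)^{3/2}.
\]
\end{lemma}

We prove this in Appendix~\ref{app:residual}. The next lemma, proved in Appendix~\ref{app:separation}, shows that the residuals alone control the separation of trajectories.

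\begin{lemma}\label{lem:separation}
Any two solutions of \eqref{eq:flow} satisfy
\[
\frac{d}{dt}\|z-\tilde z\|^2\le\bigl(\|g\|+\|\tilde g\|\bigr)\|z-\tilde z\|^2 .
\]
\end{lemma}

Together, the three lemmas give a comparison that is valid throughout training.

\begin{proposition}\label{prop:stability}
Two admissible solutions with the same $r_1$ satisfy $\|z(t)-\tilde z(t)\|\le3e^M\delta$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:early} covers $t\le T$. For $t\ge T$, Gronwall's inequality and Lemmas~\ref{lem:separation} and~\ref{lem:residual} give
\[
\|z(t)-\tilde z(t)\|\le3\delta\exp\Bigl(\frac12\int_T^t(\|g\|+\|\tilde g\|)\,dt'\Bigr)\le3e^M\delta.\qedhere
\]
\end{proof}

\subsubsection{Reduction to Two Variables}\label{sec:reduction}

We now specialize to \eqref{eq:spike}. Let $v_2$ be any unit vector orthogonal to $v_1$ such that $\beta\in\operatorname{span}\{v_1,v_2\}$, and put
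\[
\lambda_1=v_1^\top\Sigma v_1,\qquad \lambda_2=v_2^\top\Sigma v_2,\qquad \nu=-v_1^\top\Sigma v_2 .
\]
Initialization at scale $s$ means that
\begin{equation}\label{eq:init}
\|z(0)\|\le\overline c\,s,\qquad \|r_1\|\ge\underline c\,s
\end{equation}
for constants $0<\underline c\le\overline c$ independent of $s$. Both bounds are part of the standing assumptions of \citet[Appendix~B]{watanabe2026}. They hold almost surely when $z(0)$ is $s$ times a fixed draw of Gaussian weights. We write $\hat r_1=r_1/\|r_1\|$.

\begin{theorem}[{\citealp[Theorem~3.3]{watanabe2026}}]\label{thm:main}
Assume \eqref{eq:spike} and \eqref{eq:init}, and set
\[
u=\tfrac12\hat r_1^\top\bigl(a(0)+W(0)v_1\bigr)=\|r_1\|,\qquad q=\hat r_1^\top W(0)v_2 .
\]
The initial value problem
\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot w_1&=k\sqrt{w_1^2+w_2^2}-(\lambda_1w_1-\nu w_2)(w_1^2+w_2^2),&\qquad w_1(0)&=u-\frac{q^2}{4u},\\
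\dot w_2&=(\nu w_1-\lambda_2w_2)(w_1^2+w_2^2),& w_2(0)&=q
\end{aligned}
\end{equation}
has a unique solution on $[0,\infty)$. There is a constant $C$, independent of $s$, such that for all sufficiently small $s>0$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\Bigl\|a(t)-\hat r_1\sqrt{w_1(t)^2+w_2(t)^2}\Bigr\|\le Cs,\qquad
\|W(t)v_i-\hat r_1w_i(t)\|\le Cs\quad(i=1,2).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, checks that \eqref{eq:reduced} describes a network trajectory with the same $r_1$ and then applies Proposition~\ref{prop:stability}. The confinement of the weights to the direction $\hat r_1$, which is a prerequisite in the original argument (Lemma~3.2 there), now follows by projecting \eqref{eq:main}.

\section{Generalization Error under Spiked Covariance}\label{sec:generalization}

Let $X\in\R^{n\times d}$ have $n$ independent inputs as its rows. Since the labels are noiseless, training on this sample is the flow \eqref{eq:flow} with $\Sigma$ replaced by $X^\top X/n$. Lemma~\ref{lem:residual} allows singular covariances, so it applies even when $d>n$.

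\begin{theorem}[{\citealp[Theorem~4.1]{watanabe2026}}]\label{thm:risk}
Fix $\sigma,\rho,A$ in \eqref{eq:spike}. Train on the sample from $z(0)=sz_0$, where $z_0$ has a density and is independent of $X$. Almost surely, $\hat\beta=\lim_{s\to0}\lim_{t\to\infty}\theta(t)$ exists. If $n\to\infty$ and $d/n\to\gamma>1$, then almost surely
\[
(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\longrightarrow
\sigma^2\Bigl(1-\frac1\gamma\Bigr)\Bigl[1-A^2\Bigl(1-\frac{1+\rho}{(1+\rho/\gamma)^2}\Bigr)\Bigr].
\]
\end{theorem}

\begin{proof}[Proof sketch]
The error $\beta-\hat\beta$ is the projection of $\beta$ onto $\ker X$. The risk involves only the $2\times2$ block of this projection on the plane of $\mu$ and $\beta$. That block is determined by three ratios of chi-squared variables, each converging to $1/(\gamma-1)$.
\end{proof}

Appendix~\ref{app:risk} gives the complete argument.

\section{Discussion and Conclusion}

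We have derived the two-variable reduction from a stability property of the full network. At small initialization, the growing mode determines the whole trajectory up to an error of the order of the initial weights. The spiked structure enters the reduction only by supplying an invariant plane that contains the target. No property of the reduced phase portrait is used.

The argument has limitations. The constant $3e^M$ is explicit but large, and it depends on the dimensions whenever $c$ does. The estimate near the origin also uses the scalar output, which ensures that the linearization has only one positive eigenvalue. With several outputs, modes grow at different rates and the trajectory can pass near further saddles. Finding the right matching condition in that setting is a natural next question.

\appendix
\numberwithin{equation}{section}

\section{Derivation of the Dimensionality Reduction}

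\subsection{Comparison near the Origin (Proof of Lemma~\ref{lem:early})}\label{app:early}

\begin{proof}
Write the flow as $\dot z=B_bz-N(z)$, where $N(z)=B_{\Sigma\theta}z$. Since
$N(z)-N(\tilde z)=B_{\Sigma\theta}(z-\tilde z)+B_{\Sigma(\theta-\tilde\theta)}\tilde z$,
the bounds \eqref{eq:theta} give
\begin{equation}\label{eq:cubic}
\|N(z)-N(\tilde z)\|\le2\Lambda\max\{\|z\|,\|\tilde z\|\}^2\|z-\tilde z\|.
\end{equation}
By variation of constants,
\begin{equation}\label{eq:duhamel}
z(t)=e^{kt}p+e^{tB_b}(z(0)-p)-\int_0^te^{(t-t')B_b}N(z(t'))\,dt'.
\end{equation}
The middle term has norm at most $\delta$, because $z(0)-p$ is the projection of $z(0)$ onto the eigenspaces with nonpositive eigenvalues. For the integral, we use $\|e^{(t-t')B_b}\|\le e^{k(t-t')}$, the bound $\|z(t')\|\le\delta e^{kt'}$ from \eqref{eq:growth}, and
\begin{equation}\label{eq:integral}
\int_0^te^{k(t-t')}(\delta e^{kt'})^j\,dt'\le\frac{(\delta e^{kt})^j}{(j-1)k}\qquad(j=2,3).
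\end{equation}
Taking $\tilde z=0$ in \eqref{eq:cubic} and $j=3$ in \eqref{eq:integral} proves \eqref{eq:linear}.

For two admissible solutions with the same $r_1$, let $D=\max_{[0,T]}\|z-\tilde z\|$ and subtract the two copies of \eqref{eq:duhamel}. The terms $e^{kt}p$ cancel. By \eqref{eq:cubic} and \eqref{eq:integral} with $j=2$,
\[
D\le2\delta+\frac{2\Lambda\varepsilon^2}{k}D=2\delta+\frac{c^2}{3}D .
\]
Since $c\le1$, we obtain $D\le3\delta$.
\end{proof}

\subsection{Integrability of the Residual (Proof of Lemma~\ref{lem:residual})}\label{app:residual}

\begin{proof}
Both $z(T)$ and $e^{kT}p$ have norm at most $\varepsilon$. The predictor of $e^{kT}p$ is $e^{2kT}\|r_1\|^2v_1$, whose inner product with $b$ is at least $kc^2\varepsilon^2$. Hence \eqref{eq:theta} and \eqref{eq:linear} give
\[
b^\top\theta(T)\ge kc^2\varepsilon^2-k\varepsilon\delta-\Lambda\varepsilon^4,\qquad
\theta(T)^\top\Sigma\theta(T)\le\Lambda\varepsilon^4 .
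\]
Now $\Loss_0-\Loss=2b^\top\theta-\theta^\top\Sigma\theta$ is at most $k\|z\|^2$, and it is nondecreasing by \eqref{eq:loss}. For $t\ge T$, it follows that
\[
k\|z(t)\|^2\ge\Loss_0-\Loss(T)\ge2kc^2\varepsilon^2-2k\varepsilon\delta-3\Lambda\varepsilon^4\ge kc^2\varepsilon^2 .
\]
The last step holds because each subtracted term is at most $kc^2\varepsilon^2/2$, by \eqref{eq:constants}. In particular, $\Loss(T)\le\Loss_0\le k^2/\lambda$. Conservation of $\|a\|^2-\|W\|_F^2$ yields
\[
2\|a(t)\|^2\ge\|z(t)\|^2-\delta^2\ge c^2\varepsilon^2/2\qquad(t\ge T).
\]
Thus \eqref{eq:loss} gives $\Loss(t)\le(k^2/\lambda)e^{-\lambda c^2\varepsilon^2(t-T)/2}$ for $t\ge T$. Since $\|g\|^2\le\Lambda\Loss$,
\[
\int_T^\infty\|g\|\,dt\le k\sqrt{\frac{\Lambda}{\lambda}}\cdot\frac{4}{\lambda c^2\varepsilon^2}=M.\qedhere
\]
\end{proof}

\subsection{Separation of Two Trajectories (Proof of Lemma~\ref{lem:separation})}\label{app:separation}

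\begin{proof}
Let $\Delta=z-\tilde z$. By bilinearity, $2\dot\Delta=B_{g+\tilde g}\Delta+B_{g-\tilde g}(z+\tilde z)$. Take the inner product with $\Delta$, and apply \eqref{eq:polar} with $h=g-\tilde g=-\Sigma(\theta-\tilde\theta)$:
\[
\frac{d}{dt}\|\Delta\|^2=\langle\Delta,B_{g+\tilde g}\Delta\rangle-2(\theta-\tilde\theta)^\top\Sigma(\theta-\tilde\theta)
\le\bigl(\|g\|+\|\tilde g\|\bigr)\|\Delta\|^2.\qedhere
\]
\end{proof}

\subsection{Lifting the Two-Variable System (Proof of Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
The plane $E=\operatorname{span}\{v_1,v_2\}$ contains $\beta$ and $b=\sigma^2(\beta+\rho A\mu)$. If $\rho A\ne0$, it therefore contains $\mu$ and is invariant under $\Sigma$. Steps~1 and~2 prove the theorem whenever $E$ is invariant. Step~3 covers an arbitrary choice of $v_2$ when $\rho A=0$.

\medskip\noindent\textbf{Step 1: Lifting the reduced trajectory.}
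The vector field in \eqref{eq:reduced} is locally Lipschitz and vanishes at the origin, and the initial value is nonzero. So there is a unique maximal solution, and it never vanishes. Put $w=w_1v_1+w_2v_2$ and
\[
\tilde z=\bigl(\|w\|\hat r_1,\ \hat r_1w^\top\bigr),\qquad\text{so that}\qquad
\tilde g=kv_1-\|w\|\Sigma w .
\]
Because $E$ is invariant, \eqref{eq:reduced} says exactly that $\dot w=\|w\|\tilde g$. Hence $\frac{d}{dt}\|w\|=w^\top\tilde g$, and $\tilde z$ solves \eqref{eq:flow}. By \eqref{eq:growth}, $w$ exists for all $t\ge0$.

\medskip\noindent\textbf{Step 2: Matching the growing modes.}
The initial conditions give $\|w(0)\|=u+q^2/(4u)$, so
\[
\tilde r_1=\tfrac12\bigl(\|w(0)\|+w_1(0)\bigr)\hat r_1=u\hat r_1=r_1 .
\]
We also have $\sqrt2\,u=\|p\|\le\overline cs$, $|q|\le\overline cs$ and $u\ge\underline cs$. Therefore
\[
\|\tilde z(0)\|=\sqrt2\,\|w(0)\|\le Ks,\qquad K:=\overline c+\overline c^{\,2}/\underline c .
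\]
Take $c=\underline c/K$ and $\delta=Ks$. For all sufficiently small $s$, condition \eqref{eq:constants} holds and both $z$ and $\tilde z$ are admissible. Proposition~\ref{prop:stability} gives $\|z(t)-\tilde z(t)\|\le3Ke^Ms$ for all $t\ge0$, which implies \eqref{eq:main}.

\medskip\noindent\textbf{Step 3: The case $\rho A=0$.}
Here $v_1=\beta$, $\Sigma v_1=\sigma^2v_1$ and $\nu=0$. The matrix $\Sigma'=\sigma^2I+(\lambda_2-\sigma^2)v_2v_2^\top$ leaves $E$ invariant and has the same $b$ and the same reduced system as $\Sigma$. By Step~1, $\tilde z$ solves the flow for $\Sigma'$. The two flows preserve the subspace $\{(a,xv_1^\top):a,x\in\R^m\}$ and agree on it, so they share the solution starting at $p$. Proposition~\ref{prop:stability}, applied once for each covariance, shows that $z$ and $\tilde z$ both remain within $O(s)$ of this solution. The triangle inequality gives \eqref{eq:main}.
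\end{proof}

\section{Derivation of the Generalization Error (Proof of Theorem~\ref{thm:risk})}\label{app:risk}

\begin{proof}
Let $Q$ be the orthogonal projection onto $\ker X$.

\medskip\noindent\textbf{Step 1: Identifying the limiting predictor.}
Fix $X$ and $z_0$, and apply Section~\ref{sec:stability} with covariance $X^\top X/n$. Almost surely $b\ne0$ and $r_1\ne0$. For small $s$, the solution is then admissible with $\delta=s\|z_0\|$ and with $c$ independent of $s$. Since $\|\dot z\|\le\|g\|\|z\|$, Lemma~\ref{lem:residual} shows that $\|z(t)\|\le\varepsilon e^M$ and that $\dot z$ is integrable. Thus $z(t)$ converges. Its limit has zero training loss, so $(I-Q)\theta(\infty)=(I-Q)\beta$.

Moreover, $Qg=0$, so $WQ$ is constant and $\|Q\theta(\infty)\|\le\delta\varepsilon e^M$. Letting $s\to0$ gives $\hat\beta=\beta-Q\beta$. For the population covariance \eqref{eq:spike}, we conclude that
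\begin{equation}\label{eq:risk}
(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)=\sigma^2\bigl[\beta^\top Q\beta+\rho(\mu^\top Q\beta)^2\bigr].
\end{equation}

\medskip\noindent\textbf{Step 2: Evaluating a block of the projection.}
Choose coordinates in which $\mu=e_1$ and $\beta=Ae_1+\sqrt{1-A^2}\,e_2$. Then $X=\sigma(U,Y)$ with $U=(\sqrt{1+\rho}\,\zeta_1,\zeta_2)$, where $\zeta_1,\zeta_2\in\R^n$ and $Y\in\R^{n\times(d-2)}$ have independent standard Gaussian entries. For large $n$ we have $d-2\ge n$, so $S=YY^\top$ is almost surely invertible. By the Woodbury identity, the leading $2\times2$ block of $Q=I-X^\top(XX^\top)^{-1}X$ is
\begin{equation}\label{eq:block}
I-U^\top(S+UU^\top)^{-1}U=(I+U^\top S^{-1}U)^{-1}.
\end{equation}

Let $\zeta\sim\mathcal N(0,I_n)$ be independent of $Y$. By rotational invariance, $\|\zeta\|^2/(\zeta^\top S^{-1}\zeta)$ has the law of $1/(S^{-1})_{11}$. The latter is the squared distance from the first row of $Y$ to the span of the other rows, and so has law $\chi^2_{d-n-1}$. Also, $\|\zeta\|^2$ has law $\chi^2_n$. Since $\mathbb E(\chi_j^2/j-1)^4=O(j^{-2})$, Markov's inequality and the Borel--Cantelli lemma give $\zeta^\top S^{-1}\zeta\to1/(\gamma-1)$ almost surely.

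Applying this to $\zeta_1$, $\zeta_2$ and $(\zeta_1+\zeta_2)/\sqrt2$ shows that $U^\top S^{-1}U\to\operatorname{diag}(1+\rho,1)/(\gamma-1)$. Hence \eqref{eq:block} converges to $\operatorname{diag}(q_1,q_2)$, where
\[
q_1=\frac{\gamma-1}{\gamma+\rho},\qquad q_2=1-\frac1\gamma .
\]
The limit of \eqref{eq:risk} is therefore $\sigma^2[A^2q_1(1+\rho q_1)+(1-A^2)q_2]$. This is the stated expression, because $q_1(1+\rho q_1)=q_2(1+\rho)/(1+\rho/\gamma)^2$.
\end{proof}

\end{document}
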